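\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Fock}{\mathfrak{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Sep}{Sep}

\title{Optimal Relaxations of a Ball in $C^*$-Algebras}
\author{Claude}
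\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ko{\ss}mann, Schwonnek and Steinberg associate a semidefinite relaxation of size $n$ to any $n$ elements of a $C^*$-algebra. The elements need not be polynomials in the generators, so degree bounds do not tell how accurate such a relaxation can be.

We determine the best accuracy, uniformly over linear objectives, for a fixed number $m\ge3$ of observables whose joint numerical range is the unit ball. In the worst case over algebras it is of order exactly $n^{-2/(m-2)}$, although $m+2$ elements are exact for commuting observables. For arbitrary ranges inside the ball, polytopes give $n^{-2/(m-1)}$, so in the worst case the construction gains at most one dimension over linear programming. For $m$ free semicircular elements, any fixed approximation ratio needs exponentially many elements of the algebra they generate. As an application, the best semidefinite test of size $n$ for qubit--qudit separability that does not depend on the qudit dimension has accuracy of order $n^{-2}$.
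\end{abstract}

\section{Introduction}

The hierarchies of Lasserre \cite{Las} and of Navascu\'es, Pironio and Ac\'in \cite{NPA} certify positivity by sums of squares of polynomials. Ko{\ss}mann, Schwonnek and Steinberg \cite{KSS} observed that any sequence $\gamma=(\gamma_1,\dots,\gamma_n)$ in a $C^*$-algebra can take the place of the monomials. The squares of its linear combinations give an $n\times n$ semidefinite program (SDP), which approximates the joint numerical range of given observables $F_1,\dots,F_m$ from the outside. Square roots and other non-polynomial elements are allowed. The paper \cite{KSS} discusses convergence, but gives no rate. We ask how accurate the \emph{best} sequence of length $n$ can be.

Two kinds of lower bounds are well developed. For polynomial sequences, rates in terms of the degree are given in \cite{FF,ABRB}, and sharp degree bounds in \cite{Blo,ZG}. These say nothing about other sequences. Bounds on extension complexity \cite{LRS,KL,GHR} cover all SDPs, but only for convex sets that are complicated themselves. We are interested in the price of looking for the certificates inside the algebra. We therefore take the range to be a Euclidean ball, which has a semidefinite description of size $m+1$.

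The closest earlier work concerns lifts of operator systems. Dannem\"uller and Netzer \cite{DN} characterize such lifts by factorizations through completely positive maps. Following Scheiderer \cite{Sch} and Fawzi \cite{Faw}, they give obstructions to exact lifts. For the three-dimensional ball an exact lift is excluded by Fawzi's theorem on separable states; see \cite{Net} for a further obstruction. These results are qualitative. An exponential bound in a related dimension-free model, that of strong disentanglers, is due to Akibue, Kato and Tani \cite{AKT}. To our knowledge, the optimal rate was not known for any ball of dimension at least three.

Our main result, Theorem~\ref{thm:main}, gives this rate. For fixed $m\ge3$, every tuple whose range is the unit ball has sequences of length $n$ with error $O(n^{-2/(m-2)})$. There is one such tuple for which no sequence does better in order of magnitude, even if it is taken from a larger algebra. The exponent is also the worst-case exponent among ranges with a smooth support function. For arbitrary ranges we locate the worst-case exponent between $2/(m-1)$ and $2/(m-2)$, and we do not close this gap.

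The same method treats a growing number of observables. For $m$ free semicircular elements, approximation ratio $r$ needs $2^{\Omega(m/r^4)-O(1)}$ elements of the algebra they generate. For $2\le r\le m^{1/4}$ we show that $2^{O(m r^{-4}\log r)}$ elements suffice (Theorem~\ref{thm:semi}). Finally, the case $m=3$ gives the optimal accuracy of dimension-free tests for qubit--qudit separability (Corollary~\ref{cor:sep}).

\section{Preliminaries and introductory example}\label{sec:prelim}

All $C^*$-algebras are unital, and subalgebras share the unit. We write $M_n$ for the complex $n\times n$ matrices and $E_{xy}$ for the matrix units. For selfadjoint $F_1,\dots,F_m\in\cA$ and $a\in\R^m$ put $F(a)=\sum_i a_iF_i$. The joint numerical range and its support function are
\[
W=\{(\omega(F_1),\dots,\omega(F_m)) \mid \omega \text{ a state on }\cA\},\qquad h(a)=\max_{x\in W}a\cdot x .
\]
Thus $h(a)$ is the least $\lambda$ with $\lambda-F(a)\ge0$. We assume that $W$ has more than one point. From now on $a$ denotes a unit vector.

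A single objective is easy, since $h(a)-F(a)$ is the square of its square root. The task is to serve all $a$ with one short sequence. Suppose that $W$ is the unit ball, so that $h(a)=1$. If the $F_i$ commute, then $1-\sum_iF_i^2\ge0$, and
\[
2(1-F(a))=\sum_i(a_i-F_i)^2+\Big(1-\sum_iF_i^2\Big).
\]
Hence the $m+2$ elements $1,F_1,\dots,F_m,(1-\sum_iF_i^2)^{1/2}$ certify all these inequalities. If the $F_i$ are anticommuting symmetries, then $2(1-F(a))=(1-F(a))^2$, and $m+1$ elements suffice. Our hard examples will be built from free variables, which obey no such identities.

We use two standard facts on completely positive (CP) maps \cite{Pau}. A linear map $\phi:M_n\to\cA$ is CP if and only if its Choi matrix $[\phi(E_{xy})]\in M_n(\cA)$ is positive. By Arveson's theorem, a CP map from an operator system in a $C^*$-algebra to $M_D$ has a CP extension to that algebra.

Section~\ref{sec:error} defines the error of a relaxation. In Section~\ref{sec:upper} we construct accurate sequences, and in Section~\ref{sec:lower} we prove the lower bounds. Section~\ref{sec:sep} treats separability.

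\section{The error of a relaxation}\label{sec:error}

For $\gamma=(\gamma_1,\dots,\gamma_n)$ in $\cA$, the construction of \cite{KSS} uses the map
\begin{equation}\label{eq:phi}
\phi_\gamma:M_n\to\cA,\qquad \phi_\gamma(M)=\sum_{x,y}M_{xy}\gamma_x\gamma_y^* .
\end{equation}
Let $Q$ be its image and $\Sigma_2(\gamma)$ the image of the positive semidefinite matrices. This cone consists of the sums of elements $vv^*$ with $v\in\operatorname{span}\gamma$. The relaxation replaces positive functionals by the dual cone $\Sigma_2(\gamma)^*\subset Q^*$.

\begin{definition}
If $1,F_1,\dots,F_m\in Q$, the relaxed range and its error are
\[
W_\gamma=\{(\omega(F_i))_{i\le m}\mid\omega\in\Sigma_2(\gamma)^*,\ \omega(1)=1\}\supseteq W,\qquad
\err(\gamma)=\sup_{x\in W_\gamma}\operatorname{dist}(x,W).
\]
Otherwise $\err(\gamma)=\infty$. We let $\err_n(F,\cA)$ be the infimum of $\err(\gamma)$ over all sequences of length at most $n$ in $\cA$.
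\end{definition}

Equivalently, $\err(\gamma)$ is the largest gap between the relaxed and the true optimum over the objectives $F(a)$.

\begin{lemma}\label{lem:dual}
For $\eps\ge0$ we have $\err(\gamma)\le\eps$ if and only if $h(a)+\eps-F(a)\in\Sigma_2(\gamma)$ for all $a$.
\end{lemma}
\begin{proof}
Suppose these elements lie in $\Sigma_2(\gamma)$. Adding those for $a$ and $-a$, where $h(a)+h(-a)>0$, gives $1\in Q$, and then $F_i\in Q$. Every $x\in W_\gamma$ satisfies $a\cdot x\le h(a)+\eps$ for all $a$, so $\err(\gamma)\le\eps$.

For the converse we may take $\gamma$ linearly independent. Then $\phi_\gamma$ annihilates no nonzero positive matrix, so $\Sigma_2(\gamma)$ is closed. It suffices to show that $\omega(h(a)+\eps-F(a))\ge0$ for all $\omega\in\Sigma_2(\gamma)^*$. If $\omega(1)>0$, this is the hypothesis. If $\omega(1)=0$, then all $\omega(F_i)$ vanish, since otherwise adding multiples of $\omega$ to a state would make $W_\gamma$ unbounded. If $\omega(1)=-1$, the previous case applies to $\omega+\omega_0$ for every state $\omega_0$. Then $W$ is a point, which we excluded.
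\end{proof}

Our lower bounds hold for a wider class of certificates, which corresponds to the factorizations in \cite{DN}.

\begin{definition}
A family of elements of $\cA$ is \emph{$n$-certified} if there is one CP map $\phi:M_n\to\cA$ such that every member equals $\phi(M)$ for some $M\ge0$.
\end{definition}

The map \eqref{eq:phi} is CP, so $\Sigma_2(\gamma)$ is $n$-certified. The image of an $n$-certified family under a CP map is again $n$-certified. We also need compressions that vary from member to member.

\begin{lemma}\label{lem:compress}
If a family $\mathcal X\subset M_R(\cB)$ is $n$-certified, then the family $\{\xi^*X\xi\mid X\in\mathcal X,\ \xi\in\C^R\}\subset\cB$ is $nR$-certified.
\end{lemma}
\begin{proof}
Define $\phi':M_n\otimes M_R\to\cB$ by $\phi'(M\otimes E_{xy})=\phi(M)_{xy}$. It has the same Choi matrix as $\phi$, so it is CP. Moreover $\phi'(M\otimes\bar\xi\xi^{T})=\xi^*\phi(M)\xi$.
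\end{proof}

\section{Construction of accurate relaxations}\label{sec:upper}

\subsection{Polytopes}

Dudley's theorem \cite{Dud} states that, for $m\ge2$ and $n$ large in terms of $m$, every compact convex subset of the unit ball of $\R^m$ lies in a polytope with fewer than $n$ facets at Hausdorff distance at most $C_mn^{-2/(m-1)}$. Let $a^{(k)}$ be the facet normals of such a polytope for $W$. Let $\gamma$ consist of $1$ and the roots $(h(a^{(k)})-F(a^{(k)}))^{1/2}$. Then $W_\gamma$ lies in the polytope. For $W$ inside the unit ball and large $n$ we obtain
\begin{equation}\label{eq:dudley}
\err_n(F,\cA)\le C_m\,n^{-2/(m-1)} .
\end{equation}
This uses only diagonal matrices $M$, so it amounts to linear programming.

\subsection{Great circles}

A bounded number of elements can serve a whole circle of directions. This is a form of the operator Fej\'er--Riesz theorem. We include a proof, using Fej\'er means as in \cite{Dri}, to see that the factors stay in $\cA$.

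\begin{lemma}\label{lem:FR}
Let $P(\theta)=\sum_{|j|\le k}P_je^{\ii j\theta}$ have coefficients in $\cA$, and let $P(\theta)\ge\eps>0$ for all $\theta$. Then there is a sequence $\gamma$ of length $(k+1)^2$ with $P(\theta)\in\Sigma_2(\gamma)$ for all $\theta$.
\end{lemma}
\begin{proof}
For large $N$, the polynomial with coefficients $P'_j=P_j/(1-|j|/N)$, $|j|\le k$, is at least $\eps/2$. So is its banded Toeplitz matrix $T=[P'_{x-y}]\in M_N(\cA)$. In the Cholesky algorithm all pivots are positive and invertible, and the band is preserved. Thus $T=CC^*$ with $C\in M_N(\cA)$ and $C_{xj}=0$ unless $0\le x-j\le k$. Setting $C_{xj}=0$ for $x>N$, we get
\[
P(\theta)=\frac1N\sum_{x,y=1}^Ne^{\ii(x-y)\theta}T_{xy}=\sum_{x,y=0}^ke^{\ii(x-y)\theta}K_{xy},\qquad
K_{xy}=\frac1N\sum_jC_{j+x,j}C_{j+y,j}^* .
\]
The matrix $K\in M_{k+1}(\cA)$ is positive. Take for $\gamma$ the entries of $K^{1/2}$.
\end{proof}

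\begin{prop}\label{prop:upper}
Let $m\ge2$ and $0<\eps\le1$. If $W$ is the unit ball, then some sequence of length at most $C_m\eps^{-(m-2)/2}$ has error at most $\eps$. If $h$ is of class $C^\nu$ on the sphere, with $\nu\ge2$, then length $C_{h,\nu}\,\eps^{-(m-2)/2-2/\nu}$ suffices.
\end{prop}
\begin{proof}
Choose a $\sqrt\eps$-net of the equator $S^{m-2}$ with $O(\eps^{-(m-2)/2})$ points. Let $\Gamma$ be the union of the great circles through the poles and these points. On each circle choose a trigonometric polynomial $g$ of degree at most $k$, where $k\ge1$, with $h+\eps\le g\le h+2\eps$. For the ball $k=1$ will do. In general, Jackson's approximation theorem gives $k=O(\eps^{-1/\nu})$. Apply Lemma~\ref{lem:FR} to $g-F$ on each circle, and let $\gamma$ consist of $1$ and all the resulting elements. Then
\begin{equation}\label{eq:circles}
h(b)+2\eps-F(b)\in\Sigma_2(\gamma)\qquad(b\in\Gamma).
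\end{equation}

Every unit vector is within $\sqrt\eps$ of $\Gamma$. Hence the convex hull of $\Gamma$ contains the ball of radius $t=1-\eps/2$. Write $ta=\sum_j\mu_jb_j$ as a convex combination of points of $\Gamma$. Then $\sum_j\mu_j|b_j-a|^2=2-2t=\eps$. Since $h$ is homogeneous and $C^2$, we have $h(b)\le\nabla h(a)\cdot b+C|b-a|^2$ on the sphere, and $\nabla h(a)\cdot a=h(a)$. It follows that $\sum_j\mu_jh(b_j)\le th(a)+C\eps$. Averaging \eqref{eq:circles} gives
\[
t\,(h(a)-F(a))+(C+2)\eps\in\Sigma_2(\gamma).
\]
By Lemma~\ref{lem:dual} the error is at most $2(C+2)\eps$. Rescale $\eps$.
\end{proof}

In particular, for a disc a bounded number of elements achieves every positive accuracy.

\section{Limits on the convergence}\label{sec:lower}

The argument has two parts. First we show that a certificate for $\lambda-G$, with $G$ semicircular, defines a state on Fock space that must put weight on long words in $G$. A small subspace cannot provide this weight for many different $G$. Then we build observables in which about $L^{m-1}$ different semicircular elements are visible at accuracy $L^{-2}$. Extracting them by Lemma~\ref{lem:compress} costs a factor $L$, which leaves $n\gtrsim L^{m-2}$.

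\subsection{Certificates as states on Fock space}

We recall the standard model of free probability \cite{VDN}. Let $\Fock=\bigoplus_{k\ge0}(\C^q)^{\otimes k}$ be the full Fock space with vacuum $\Omega$. The left creation operators $l_1,\dots,l_q$ satisfy $l_\alpha^*l_\beta=\delta_{\alpha\beta}$ and $l_\alpha^*\Omega=0$. The operators $s_\alpha=l_\alpha+l_\alpha^*$ form a free semicircular system. The vacuum is cyclic for the algebra they generate, and it defines a trace $\tau$ on that algebra.

A \emph{model} is a sequence of $C^*$-algebras $\cB_D$ with tracial states $\tau_D$ and uniformly bounded selfadjoint $q$-tuples $s^{(D)}$, such that $\tau_D(y(s^{(D)}))\to\tau(y(s))$ for all noncommutative polynomials $y$. The constant sequence $s$ is a model. We extend traces to matrices by the normalized matrix trace.

Suppose that for each $a$ we are given Hermitian $B_1(a),\dots,B_q(a)\in M_p$ with $\sum_\alpha B_\alpha(a)^2=1$. Put
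\begin{equation}\label{eq:G}
\ell(a)=\sum_\alpha B_\alpha(a)\otimes l_\alpha,\qquad G(a)=\ell(a)+\ell(a)^*,\qquad G_D(a)=\sum_\alpha B_\alpha(a)\otimes s^{(D)}_\alpha .
\end{equation}
Then $\ell(a)$ is an isometry of $\C^p\otimes\Fock$. We keep these symbols after tensoring with an identity operator.

\begin{lemma}[Long words]\label{lem:words}
Let $0<\lambda(a)\le\Lambda$. Suppose that $\{\lambda(a)-G_D(a)\}_a$ is $N$-certified in $M_p(\cB_D)$ for infinitely many $D$. Then there are a Hilbert space $\cK$, a projection $P$ of rank at most $N$ on $\C^p\otimes\Fock\otimes\cK$, and density operators $\rho_a\le P$ with the following property. For all $a$ and all $k\ge2$, the numbers $\mu_i(a)=\tr(\rho_a\,\ell(a)^i\ell(a)^{*i})$ satisfy
\begin{equation}\label{eq:words}
1\le2\sum_{i=k}^{2k-2}\ \sum_{j=0}^{2k-2-i}(2\Lambda)^{i+j}\sqrt{\mu_i(a)\mu_j(a)} .
\end{equation}
\end{lemma}
\begin{proof}
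Let $\mathcal P$ be the $*$-algebra of polynomials in $q$ selfadjoint noncommuting variables with coefficients in $M_p$.

\emph{Step 1: a common support.} Fix $D$ and a certifying map $\phi$. The rows $\Gamma_1,\dots,\Gamma_N$ of the square root of its Choi matrix satisfy $\phi(E_{ij})=\Gamma_i\Gamma_j^*$. View them as vectors in $L^2(M_p(\cB_D),\tau_D)^N$, on which $\mathcal P$ acts by left multiplication $\pi_D$. Since $\tau_D$ is a trace,
\[
\tau_D\big(y(s^{(D)})\phi(M)\big)=\tr\Big(\pi_D(y)\sum_{i,j}M_{ij}|\Gamma_i\rangle\langle\Gamma_j|\Big)\qquad(y\in\mathcal P).
\]
So each functional $y\mapsto\tau_D(y(s^{(D)})(1-G_D(a)/\lambda(a)))$ is given by a positive operator $\rho_{a,D}$ on $V_D=\operatorname{span}\{\Gamma_i\}$. Its trace tends to $1$.

Pass to a subsequence on which $\dim V_D$ is constant, and fix orthonormal bases of the $V_D$. Take the Hilbert space ultraproduct along a free ultrafilter. For each $a$ the bounded matrices $\rho_{a,D}$ have a limit along the ultrafilter. We obtain a $*$-representation $\pi$ of $\mathcal P$ by bounded operators and density operators $\rho_a$ such that
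\begin{equation}\label{eq:state}
\tr(\rho_a\pi(y))=\tau\big(y(s)(1-G(a)/\lambda(a))\big)\qquad(y\in\mathcal P).
\end{equation}
The ranges of the $\rho_a$ span a space $V$ of dimension $N'\le N$.

\emph{Step 2: passage to Fock space.} Choose a basis $v_1,\dots,v_{N'}$ of $V$ with each $v_i$ in the range of some $\rho_a$. Then $|v_i\rangle\langle v_i|\le C\rho_a$ for some $C$. Equation \eqref{eq:state} and the trace property give $\|\pi(y)v_i\|^2\le C'\tau(y(s)^*y(s))$. Therefore $(y_i(s))_i\mapsto\sum_i\pi(y_i)v_i$ extends to a bounded intertwiner
\[
T:L^2(M_p(C^*(s)),\tau)^{N'}\to\overline{\operatorname{span}}\,\pi(\mathcal P)V
\]
with dense range. The polar part of $T^*$ is an isometric intertwiner in the opposite direction. The domain of $T$ is $\C^p\otimes\Fock\otimes\C^{pN'}$, with $y$ acting as $y(s)\otimes1$. We may thus assume that $\pi$ is this representation. Let $P$ project onto $V$.

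\emph{Step 3: extrapolation.} Fix $a$ and omit it from the notation. Put $U_t=\sum_{i+j=t}\ell^i\ell^{*j}$. Since $\ell^*\ell=1$, we have $U_0=1$, $U_1=G$ and $GU_t=U_{t+1}+U_{t-1}$. So $U_t$ is a Chebyshev polynomial in $G$. As $\ell^*$ vanishes on $\C^p\otimes\Omega$, we get $\tau(U_t)=\delta_{t0}$, and hence $\tau(U_tG)=\delta_{t1}$. Writing $\mu_{ij}=\tr(\rho\,\ell^i\ell^{*j})$, equation \eqref{eq:state} becomes
\[
\sum_{i+j=t}\mu_{ij}=\delta_{t0}-\delta_{t1}/\lambda .
\]
With $u=2\Lambda$ this gives
\[
\sum_{i+j\le2k-2}u^{i+j}\mu_{ij}=1-u/\lambda\le-1 .
\]
The terms with $i,j<k$ add up to $\tr(\rho YY^*)\ge0$, where $Y=\sum_{i<k}u^i\ell^i$. The remaining terms therefore add up to at most $-1$. Now \eqref{eq:words} follows from $|\mu_{ij}|\le\sqrt{\mu_i\mu_j}$.
\end{proof}

\subsection{A rapidly turning semicircular element}

Fix $m\ge3$ and put
\[
d=m-1,\qquad\vartheta=d^{-2}12^{-2d},\qquad J=\lceil4d^2/\vartheta^2\rceil .
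\]
Choose unit vectors $w_1,\dots,w_J\in\R^d\subset\R^m$, any $d$ of which are linearly independent. These data depend only on $m$. For an integer $L\ge1$ define phases and diagonal unitaries by
\[
z_j(a)=\frac{a\cdot w_j-\ii}{a\cdot w_j+\ii},\qquad Z_j(a)=\sum_{t=1}^Lz_j(a)^tE_{tt}\in M_L .
\]
Let $\beta_1,\dots,\beta_{L^2}$ be a Hermitian basis of $M_L$ with $\tr(\beta_\alpha\beta_{\alpha'})=\delta_{\alpha\alpha'}$. Then $\sum_\alpha\beta_\alpha\otimes\beta_\alpha=\sum_{x,y}E_{xy}\otimes E_{yx}$ and $\sum_\alpha\beta_\alpha^2=L$. We use \eqref{eq:G} with $p=L$, $q=JL^2$ and
\[
B_{j,\alpha}(a)=(JL)^{-1/2}Z_j(a)^*\beta_\alpha Z_j(a).
\]
With $Z_j$ acting on the first tensor factor, this means
\[
G_D(a)=J^{-1/2}\sum_jZ_j(a)^*S_jZ_j(a),\qquad S_j=L^{-1/2}\sum_\alpha\beta_\alpha\otimes s^{(D)}_{j,\alpha}.
\]

Take for $s^{(D)}_{j,\alpha}$ independent $D\times D$ GUE matrices with entries of variance $1/D$. Almost surely, the mixed moments of independent GUE matrices converge to those of a free semicircular system, and their norms converge to $2$ \cite{Voi,AGZ,HT}. Each $S_j$ is a GUE matrix of size $LD$, and so is $G_D(a)$ for each fixed $a$. As long as $\|S_j\|\le3$, the map $a\mapsto G_D(a)$ is Lipschitz with a constant independent of $D$. Using a finite net of the sphere, we can thus fix a model with $\cB_D=M_D$ such that, for all large $D$,
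\begin{equation}\label{eq:norms}
\|S_j\|\le3\ \text{ for all }j,\qquad\|G_D(a)\|\le3\ \text{ for all }a .
\end{equation}

\begin{prop}\label{prop:turn}
There is $c>0$, depending only on $m$, with the following property. If $0<\lambda(a)\le6$ and $\{\lambda(a)-G_D(a)\}_a$ is $N$-certified for infinitely many $D$, then $N\ge cL^{d}$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:words} with $k=d\ge2$ and $\Lambda=6$. The $\mu_i$ are nonincreasing in $i$ and at most $1$. Hence \eqref{eq:words} gives $\sqrt{\mu_d(a)}\ge\vartheta$ for every $a$.

A unitary change of basis of $\C^q$, from the $\beta_\alpha$ to the matrix units, yields
\[
\ell(a)=J^{-1/2}\sum_j\ell_j,\qquad\ell_j=L^{-1/2}\sum_{x,y=1}^Lz_j(a)^{y-x}E_{xy}\otimes l_{j,xy}.
\]
Here the $l_{j,xy}$ are isometries with mutually orthogonal ranges, and they do not depend on $a$. The $\ell_j$ are also isometries with mutually orthogonal ranges, and so are the products $\ell_{\mathbf j}=\ell_{j_1}\cdots\ell_{j_d}$.

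Call $\mathbf j$ \emph{good} if its entries are distinct. Split $\ell(a)^d=J^{-d/2}\sum_{\mathbf j}\ell_{\mathbf j}$ as $A+A'$, where $A$ collects the good tuples. Then $\|A'\|^2$ is the fraction of tuples that are not good, which is at most $d^2/J\le\vartheta^2/4$. The triangle inequality in Hilbert--Schmidt norm gives $\|A^*\rho_a^{1/2}\|_2\ge\vartheta/2$. The contraction $A$ has its range in that of the projection $\sum_{\mathbf j\text{ good}}\ell_{\mathbf j}\ell_{\mathbf j}^*$. Since $\rho_a\le P$, we conclude that
\begin{equation}\label{eq:good}
\vartheta^2/4\le\sum_{\mathbf j\text{ good}}\tr(P\,\ell_{\mathbf j}\ell_{\mathbf j}^*)\qquad\text{for every }a .
\end{equation}

We average this over $a=(a',\sqrt{1-|a'|^2})$, with $a'$ uniform in the unit ball of $\R^d$. For good $\mathbf j$, the vector $(a\cdot w_{j_1},\dots,a\cdot w_{j_d})$ has a bounded density on $[-1,1]^d$. The map $x\mapsto(x-\ii)/(x+\ii)$ is injective, and its derivative has modulus at least $1$ on $[-1,1]$. So the law of $(z_{j_1},\dots,z_{j_d})$ is at most $C$ times the Haar measure of the torus, where $C$ depends only on $m$.

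Expanding the product gives
\[
\ell_{\mathbf j}=L^{-d/2}\sum_{t_0,\dots,t_d}\Big(\prod_{i=1}^dz_{j_i}^{\,t_i-t_{i-1}}\Big)E_{t_0t_d}\otimes l_{\mathbf t},\qquad
l_{\mathbf t}=l_{j_1,t_0t_1}\cdots l_{j_d,t_{d-1}t_d}.
\]
For fixed $t_d$, the exponents determine $t_0,\dots,t_{d-1}$. Let $v$ be a vector with components $v_1,\dots,v_L\in\Fock\otimes\cK$. Parseval's identity on the torus, applied to each component of $\ell_{\mathbf j}^*v$, gives
\[
\E\|\ell_{\mathbf j}^*v\|^2\le CL^{-d}\sum_{t_0,\dots,t_d}\|l_{\mathbf t}^*v_{t_0}\|^2\le CL^{-d}\|v\|^2 .
\]
The last step uses that the $l_{\mathbf t}$ have orthogonal ranges. Summing over an orthonormal basis of the range of $P$, we get $\vartheta^2/4\le CJ^dNL^{-d}$ from \eqref{eq:good}.
\end{proof}

\subsection{Construction of the observables}

The operator $G_D(a)$ is not affine in $a$. We now obtain it as a compression of an operator that is. The powers of $z_j$ are generated one step at a time and enforced by a penalty, as in Kitaev's clock construction \cite{KSV}.

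\begin{lemma}[Linearization]\label{lem:linear}
Assume \eqref{eq:norms}, and put $R=1+mJL$. There are Hermitian $X_0,\dots,X_m\in M_R(M_L\otimes M_D)$ such that $X(a)=X_0-\sum_ia_iX_i$ is positive definite for every $a$, and
\[
\xi(a)^*X(a)\xi(a)=5-G_D(a),\qquad\xi(a)^*X_0\,\xi(a)=5+\kappa(a)-G_D(a).
\]
Here $\xi(a)\in\C^R$ and $\kappa(a)\in[0,104JL^2]$ do not depend on $D$.
\end{lemma}
\begin{proof}
Let $\cH=\C^L\otimes\C^D$. We write a vector $\Psi\in\C^R\otimes\cH$ as a list of components
\[
\psi\in\cH,\qquad\psi_{j,t}\in\cH,\qquad\zeta_{j,t}\in w_j^\perp\otimes\cH\qquad(1\le j\le J,\ 1\le t\le L),
\]
where $w_j^\perp\subset\C^m$. Put $\psi_{j,0}=\psi$ and $\eta_j=\sum_{t=1}^LE_{tt}\psi_{j,t}$. Define
\begin{align*}
\mathcal E_a(\Psi)&=\sum_{j,t}\big\|a\otimes(\psi_{j,t-1}-\psi_{j,t})-\ii w_j\otimes(\psi_{j,t-1}+\psi_{j,t})-\zeta_{j,t}\big\|^2,\\
\langle\Psi,X(a)\Psi\rangle&=13L\,\mathcal E_a(\Psi)+5\|\psi\|^2-J^{-1/2}\sum_j\langle\eta_j,S_j\eta_j\rangle .
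\end{align*}
The part of $\mathcal E_a$ that is quadratic in $a$ is a multiple of $|a|^2=1$. So $X(a)$ is affine in $a$ on the sphere, and this defines $X_0,\dots,X_m$.

\emph{Positivity.} The component along $w_j$ of the $(j,t)$ vector in $\mathcal E_a$ is $-(a\cdot w_j+\ii)\chi_{j,t}$, where $\chi_{j,t}=\psi_{j,t}-z_j\psi_{j,t-1}$. Hence $\mathcal E_a\ge\sum_{j,t}\|\chi_{j,t}\|^2$. We have
\[
\eta_j-Z_j\psi=\sum_tE_{tt}\sum_{u\le t}z_j^{t-u}\chi_{j,u}.
\]
The projections $E_{tt}$ are mutually orthogonal, so Cauchy--Schwarz gives
\[
\delta^2:=\sum_j\|\eta_j-Z_j\psi\|^2\le L\sum_{j,t,u}\|E_{tt}\chi_{j,u}\|^2\le L\,\mathcal E_a .
\]
By \eqref{eq:norms},
\[
J^{-1/2}\sum_j\langle\eta_j,S_j\eta_j\rangle\le\langle\psi,G_D(a)\psi\rangle+6\|\psi\|\delta+3\delta^2\le4\|\psi\|^2+12\delta^2 .
\]
Thus $\langle\Psi,X(a)\Psi\rangle\ge L\,\mathcal E_a(\Psi)+\|\psi\|^2$. If the right side vanishes, then $\psi$ and all $\chi_{j,t}$ vanish. Then so do all $\psi_{j,t}$ and all $\zeta_{j,t}$.

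\emph{Compression.} Define $\xi(a)$ by letting $\xi(a)\otimes\psi$ have the components
\[
\psi_{j,t}=z_j^t\psi,\qquad\zeta_{j,t}=(a-(a\cdot w_j)w_j)\otimes(z_j^{t-1}-z_j^t)\psi .
\]
For this vector $\mathcal E_a=0$ and $\eta_j=Z_j\psi$, which gives the first identity. Moreover $\mathcal E_{-a}=4L\sum_j|1-z_j|^2\|\psi\|^2$. Since $X_0=(X(a)+X(-a))/2$, the second identity holds with $\kappa(a)=26L^2\sum_j|1-z_j(a)|^2$.
\end{proof}

We now have all the parts of the main result.

\begin{theorem}[Optimal rate]\label{thm:main}
For every $m\ge3$ there are $c_m,C_m,n_m>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $F_1,\dots,F_m\in\cA$ have the unit ball as joint numerical range, then $\err_n(F,\cA)\le C_mn^{-2/(m-2)}$ for all $n\ge n_m$.
\item[(ii)] For every $n$ there are Hermitian matrices $F_1,\dots,F_m$, with the unit ball as joint numerical range, such that $\{1+\eps-F(a)\}_a$ is not $n$-certified for any $0\le\eps\le c_mn^{-2/(m-2)}$.
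\item[(iii)] There is a $C^*$-algebra $\cA$, generated by observables $F_1,\dots,F_m$ with the unit ball as joint numerical range, such that
\[
\err_n(F,\cB)\ge c_mn^{-2/(m-2)}
\]
for every $n$ and every $C^*$-algebra $\cB\supseteq\cA$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{prop:upper}.

For (ii), fix $L$ and put $\eps=1/(104JL^2)$. For large $D$ take the matrices of Lemma~\ref{lem:linear}. Then $X_0$ is positive definite, and we set
\[
F_i=X_0^{-1/2}X_iX_0^{-1/2}\ \oplus\ (E_{0i}+E_{i0}),
\]
with the second summand in $M_{m+1}$. The first summand of $F(a)$ is at most $1$, and the second has largest eigenvalue $1$. So the range is the unit ball.

Suppose that $\{1+\eps-F(a)\}_a$ is $n$-certified for infinitely many $D$. Compress to the first summand and conjugate by $X_0^{1/2}$. This shows that $\{X(a)+\eps X_0\}_a$ is $n$-certified. By Lemmas~\ref{lem:compress} and~\ref{lem:linear}, the family
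\[
\frac{\xi(a)^*(X(a)+\eps X_0)\xi(a)}{1+\eps}=\lambda(a)-G_D(a),\qquad\lambda(a)=5+\frac{\eps\kappa(a)}{1+\eps}\in[5,6],
\]
is $nR$-certified. Proposition~\ref{prop:turn} gives $n(1+mJL)\ge cL^{m-1}$. Hence $n\ge c'L^{m-2}$, where $c'>0$ depends only on $m$.

Given $n$, let $L$ be the least positive integer with $c'L^{m-2}>n$. Then $\eps\ge c_mn^{-2/(m-2)}$, and for all large $D$ the family is not $n$-certified. The same follows for every smaller $\eps'\ge0$. Indeed, a convex cone containing all $1+\eps'-F(a)$ contains $1$, and therefore all $1+\eps-F(a)$.

For (iii), let $F_i=\bigoplus_nF_i^{(n)}$ be the direct sum of the matrices from (ii), and let $\cA$ be the unital algebra they generate. The range is again the unit ball, in $\cA$ and in $\cB$. By Arveson's theorem, the $n$th coordinate map extends to a CP map on $\cB$. Suppose that a sequence of length at most $n$ in $\cB$ has error $\eps<\infty$. Lemma~\ref{lem:dual} and this extension show that $\{1+\eps-F^{(n)}(a)\}_a$ is $n$-certified. So $\eps>c_mn^{-2/(m-2)}$.
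\end{proof}

\begin{cor}
Fix $m\ge3$. For large $n$, the supremum of $\err_n(F,\cA)$ over all algebras and all $m$-tuples with range inside the unit ball lies between $c_mn^{-2/(m-2)}$ and $C_mn^{-2/(m-1)}$. If $h$ is $C^\infty$ on the sphere, then $\err_n(F,\cA)\le n^{-2/(m-2)+o(1)}$, and no larger exponent holds for all such tuples.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:main}(iii) with \eqref{eq:dudley} and Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Free semicircular elements worked out}

When $m$ grows, Lemma~\ref{lem:words} applies directly to a familiar algebra. Let $\cA=C^*(s_1,\dots,s_m)$ and $F_i=s_i/2$. Each $s(a)=\sum_ia_is_i$ has spectrum $[-2,2]$, so the range is the unit ball. Let $n(r)$ be the least length of a sequence in $\cA$ with $\err(\gamma)\le r-1$, that is, with $W_\gamma\subseteq rW$.

\begin{theorem}\label{thm:semi}
For all $m$ and all $r>1$,
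\[
\log_2n(r)\ge\frac{m}{2^{13}r^4}-4 .
\]
For $2\le r\le m^{1/4}$ we have $\log_2n(r)\le C\,mr^{-4}\log r$, with an absolute constant $C$.
\end{theorem}
\begin{proof}
Let $n=n(r)$. By Lemma~\ref{lem:dual}, the family $\{2r-s(a)\}_a$ is $n$-certified. Apply Lemma~\ref{lem:words} to the constant model, with $p=1$, $B_\alpha(a)=a_\alpha$ and $\Lambda=2r$. The projection $\ell(a)^i\ell(a)^{*i}$ acts as $(aa^T)^{\otimes i}$ on the first $i$ letters, and it vanishes on shorter words. For independent uniform unit vectors $a,b$, comparison with the Hilbert--Schmidt norm gives
\[
\|\E(aa^T)^{\otimes i}\|^2\le\E(a\cdot b)^{2i}=\frac{(2i-1)!!}{m(m+2)\cdots(m+2i-2)}\le(i/m)^i .
\]
Put $k=\lfloor m/(2^{13}r^4)\rfloor$. We may assume $k\ge2$, since otherwise the claim is trivial. For $i\le2k$, the function $\tr(P\ell(a)^i\ell(a)^{*i})$ dominates $\mu_i(a)$ and has mean at most $n(2k/m)^{i/2}$. Insert these functions into \eqref{eq:words}, average, and apply Cauchy--Schwarz. Since $4r(2k/m)^{1/4}\le1/2$, we get
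\[
1\le2n\sum_{i\ge k}\sum_{j\ge0}2^{-i-j}=2^{3-k}n .
\]
This is the lower bound.

For the upper bound we symmetrize over tensor copies, a familiar device in sum-of-squares certificates \cite{DPS,BGL}. Let $k=\lceil m/r^4\rceil$. The space $\operatorname{Sym}^k(\C^m)$ has dimension $N=\binom{m+k-1}{k}$. Let $e_{ij}$ be the restriction to this space of $k^{-1}\sum_{t=1}^kE_{ij}^{(t)}$, where $E_{ij}^{(t)}$ acts on the $t$th factor. Consider
\[
T=\sum_{i,j}e_{ij}\otimes s_js_i=1+\sum_{i,j}e_{ij}\otimes l_jl_i^*+K+K^*,\qquad K=\sum_{i,j}e_{ij}\otimes l_jl_i .
\]
The second term is a compression of an average of swaps with the first letter, so its norm is at most $1$. Also $K^*K=\sum_{i,j}e_{ji}e_{ij}=(m+k-1)/k\le1+r^4$. Therefore $T\le4+2r^2\le4r^2$.

Put $Y=(4r^2-T)^{1/2}\in M_N(\cA)$ and $\xi=a^{\otimes k}$. Then $\xi^*T\xi=s(a)^2$, so
\[
4r\,(2r-s(a))=(2r-s(a))^2+(\xi^*Y)(\xi^*Y)^* .
\]
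Take for $\gamma$ the elements $1,s_1,\dots,s_m$ and the entries of $Y$. Its length is at most $3N^2$. Finally, $N\le(e(1+r^4))^k$ and $k\le2m/r^4$.
\end{proof}

\section{Qubit--qudit separability as a special case}\label{sec:sep}

For $m=3$ the ball is the Bloch ball, and Theorem~\ref{thm:main} becomes a statement about entanglement. Let $\Sep_D$ be the cone of separable positive operators on $\C^2\otimes\C^D$. Let $\Delta_\eps$ be the depolarizing map that fixes $1$ and divides the Pauli matrices $\sigma_i$ by $1+\eps$.

A \emph{dimension-free test of size $n$} consists of a real subspace $\mathcal S\subseteq\Herm_n$ and a linear map $\pi:\mathcal S\to\Herm_2$. For each $D$ it accepts the cone
\[
\mathcal C_D=(\pi\otimes\mathrm{id})\{Y\in\mathcal S\otimes\Herm_D\mid Y\ge0\},
\]
which is described by an SDP of size $nD$. This is the notion of lift used in \cite{DN}. The test has \emph{accuracy} $\eps\ge0$ if
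\[
\Sep_D\subseteq\mathcal C_D\quad\text{and}\quad(\Delta_\eps\otimes\mathrm{id})\,\mathcal C_D\subseteq\Sep_D\qquad\text{for all }D.
\]

The standard example extends the qubit to $k$ symmetric copies and imposes a positive partial transpose across the middle cut \cite{DPS}. Its accuracy is $O(k^{-2})$ \cite{NOP}, and Zeiss and Berta \cite{ZB} recently showed that this order is sharp. In its usual form this test has size of order $k^2$, so its accuracy is of order $n^{-1}$.

\begin{cor}\label{cor:sep}
Every dimension-free test of size $n$ and accuracy $\eps$ satisfies $\eps\ge c_3n^{-2}$. For even $n\ge4$ there is a test of size $n$ with accuracy $1/\cos(\pi/n)-1=O(n^{-2})$.
\end{cor}
\begin{proof}
Take $F_1,F_2,F_3$ from Theorem~\ref{thm:main}(ii). The unital map $\Phi$ with $\Phi(\sigma_i)=F_i$ is positive, so $\Phi\otimes\mathrm{id}$ is positive on separable operators. Hence $\Phi\circ\Delta_\eps\circ\pi$ is CP on $\mathcal S$.

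Replace $\mathcal S$ by the span of its positive elements. A positive element $M_0$ of maximal rank has a range containing the ranges of all the others. Conjugation by $M_0^{-1/2}$ on this range turns the complex span of $\mathcal S$ into an operator system. By Arveson's theorem our map therefore extends to a CP map on $M_n$. Since $1-a\cdot\sigma\in\mathcal C_1$, each element $1-F(a)/(1+\eps)$ is the image of a positive matrix. So $\{1+\eps-F(a)\}_a$ is $n$-certified, and $\eps\ge c_3n^{-2}$.

For the construction, put $u_k=(\cos(2\pi k/n),\sin(2\pi k/n),0)$ and
\[
\mathcal S=\bigoplus_{k=1}^{n/2}\operatorname{span}_\R\{1,\ \sigma_3,\ u_k\cdot\sigma\}.
\]
Let $\pi_0$ add the blocks. A positive operator on $\C^2\otimes\C^D$ that is invariant under transposition of the qubit is separable \cite{KCKL}. After a rotation of the qubit, this applies to each block. So $\pi_0\otimes\mathrm{id}$ maps positive elements into $\Sep_D$.

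The blocks correspond to $n/2$ equally spaced great circles through the poles. Their convex hull contains the ball of radius $\cos(\pi/n)$. With $1+\eps=1/\cos(\pi/n)$, every $\Delta_\eps(\rho)$ with $\rho\ge0$ is therefore the image under $\pi_0$ of a positive element of $\mathcal S$. The test given by $\Delta_\eps^{-1}\circ\pi_0$ has accuracy $\eps$.
\end{proof}

\section{Conclusion}

A free choice of the sequence $\gamma$ improves the construction of \cite{KSS} only up to a definite limit. For a ball of dimension $m\ge3$, the optimal worst-case error is of order $n^{-2/(m-2)}$. It is attained by treating one great circle at a time. The obstruction comes from the algebra, since commuting observables with the same range have an exact relaxation of size $m+2$.

Our lower bounds concern one sequence that serves all objectives, and the matrices in Theorem~\ref{thm:main}(ii) grow with $n$. The limiting argument gives no bound on their size, and it would be useful to have one. It also remains open whether a range with a non-smooth support function can force a rate slower than $n^{-2/(m-2)}$. By \eqref{eq:dudley}, no range can force one slower than $n^{-2/(m-1)}$.

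\begin{thebibliography}{99}
\bibitem{Las} J. B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim. 11, 796 (2001).
\bibitem{NPA} M. Navascu\'es, S. Pironio and A. Ac\'in, Bounding the set of quantum correlations, Phys. Rev. Lett. 98, 010401 (2007).
\bibitem{KSS} G. Ko{\ss}mann, R. Schwonnek and J. Steinberg, Hierarchies for semidefinite optimization in $\mathcal C^\star$-algebras, arXiv:2309.13966.
\bibitem{FF} K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere, and applications in quantum information theory, arXiv:1908.05155.
\bibitem{ABRB} A. Almasi, D. Bug\'ar, C. Rouz\'e and P. Brown, Convergence rates of sum-of-Hermitian-squares hierarchies for the Pauli algebra, arXiv:2606.04940.
\bibitem{Blo} A. Taveira Blomenhofer et al., Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.
\bibitem{ZG} Y. Zhao and T. Gan, Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares, arXiv:2610.26976.
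\bibitem{LRS} J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, arXiv:1411.6317.
\bibitem{KL} P. K. Kothari and A. D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.
\bibitem{GHR} S. Gharibian, C. Hecht and D. Rudolph, Semidefinite extension complexity of the separable set, with applications to approximate disentanglers, arXiv:2609.09033.
\bibitem{DN} M. Dannem\"uller and T. Netzer, Lifts of operator systems, arXiv:2508.15348.
\bibitem{Sch} C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2, 26 (2018).
\bibitem{Faw} H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, Commun. Math. Phys. 386, 1319 (2021).
\bibitem{Net} T. Netzer, Non-subhomogeneity of minimal operator systems over positive semidefinite and Lorentz cones, arXiv:2608.24648.
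\bibitem{AKT} S. Akibue, G. Kato and S. Tani, On the hardness of conversion from entangled proof into separable one, preprint (2024).
\bibitem{Pau} V. Paulsen, \emph{Completely Bounded Maps and Operator Algebras} (Cambridge University Press, 2002).
\bibitem{Dud} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10, 227 (1974).
\bibitem{Dri} M. A. Dritschel, On factorization of trigonometric polynomials, Integral Equations Operator Theory 49, 11 (2004).
\bibitem{VDN} D. Voiculescu, K. Dykema and A. Nica, \emph{Free Random Variables} (American Mathematical Society, 1992).
\bibitem{Voi} D. Voiculescu, Limit laws for random matrices and free products, Invent. Math. 104, 201 (1991).
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010), Chapter 5.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, Ann. of Math. 162, 711 (2005).
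\bibitem{KSV} A. Kitaev, A. Shen and M. Vyalyi, \emph{Classical and Quantum Computation} (American Mathematical Society, 2002).
\bibitem{DPS} A. C. Doherty, P. A. Parrilo and F. M. Spedalieri, Complete family of separability criteria, Phys. Rev. A 69, 022308 (2004).
\bibitem{BGL} V. Bhattiprolu, V. Guruswami and E. Lee, Sum-of-squares certificates for maxima of random tensors on the sphere, arXiv:1605.00903.
\bibitem{NOP} M. Navascu\'es, M. Owari and M. B. Plenio, Power of symmetric extensions for entanglement detection, Phys. Rev. A 80, 052306 (2009).
\bibitem{ZB} J. A. Zeiss and M. Berta, The power of PPT in quantum de Finetti theorems, arXiv:2612.25029.
\bibitem{KCKL} B. Kraus, J. I. Cirac, S. Karnas and M. Lewenstein, Separability in $2\times N$ composite quantum systems, Phys. Rev. A 61, 062302 (2000).
\end{thebibliography}

\end{document}
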